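# Componentwise Gradient Transport and the Optimal Cost of Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We seek an $\varepsilon$-stationary point of a nonconvex sum $f=\sum_{i=1}^n f_i$ with initial gap $\Delta$, where $f_i$ is $L_i$-smooth and costs $c_i$ to query. At unit costs, variance reduction with importance sampling uses $O(n+\sqrt n\sum_iL_i\,\Delta\varepsilon^{-2})$ queries. We show that this is suboptimal by a factor as large as $\sqrt n$, and that the minimax cost is

$$\Theta\Big(\sum_i c_i+\Big(\sum_i(c_iL_i)^{2/3}\Big)^{3/2}\Delta\varepsilon^{-2}\Big),$$

with absolute constants. The upper bound applies the randomized transport estimator of Chayti and Jaggi to each component, at a rate of its own. The lower bound holds for all randomized algorithms, even with derivatives of every order. Together they determine, up to constants, every feasible division of queries among the components. With a predictor learned online, unknown quadratic parts of bounded Frobenius norm cost only $O(\varepsilon^{-4/3})$.

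## 1 Introduction

A variance-reduced method carries an estimate of $\nabla f$ from one iterate to the next. It samples a few components to correct for the step, and occasionally rebuilds the estimate from all of them (Nguyen et al., 2017; Fang et al., 2018; Li et al., 2021). When the smoothness constants $L_i$ differ, the standard remedy is to sample component $i$ in proportion to $L_i$ (Horváth and Richtárik, 2019; Tyurin et al., 2023). To our knowledge, it has remained open whether this remedy is optimal. We determine how many queries each component needs.

Our starting point is the estimator that Chayti and Jaggi (2026) use to skip corrections in stochastic momentum methods. Write $C_{t,i}=\nabla f_i(x_t)-\nabla f_i(x_{t-1})$, and let $B_{t,i}$ be a guess for it that requires no query. We form one estimator per component,

$$\widehat C_{t,i}=B_{t,i}+\frac{J_{t,i}}{q_i}(C_{t,i}-B_{t,i}),\qquad J_{t,i}\sim\operatorname{Bernoulli}(q_i),\tag{1}$$

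and we rebuild the estimate of $\nabla f_i$ at the same rate $q_i$. The components share an adaptive trajectory, yet their tracking errors stay uncorrelated. With $B_{t,i}=0$ and steps of length $\eta$, the total mean squared error is at most $\eta^2\sum_iL_i^2/q_i^2$. Minimizing the cost at a given error leads to

$$\Xi(c,L)=\Big(\sum_{i=1}^n(c_iL_i)^{2/3}\Big)^{3/2}.\tag{2}$$

**Contributions.**

- **Componentwise transport.** We reach expected gradient norm $\varepsilon$ at expected cost at most $\sum_ic_i+48\,\Xi(c,L)\Delta\varepsilon^{-2}$ (Theorem 2, Corollary 3). At unit costs this is never worse in order than importance sampling, and it can be better by $\sqrt n$ (Proposition 6).
- **Matching lower bound.** No randomized algorithm improves this cost by more than an absolute constant, for any smoothness constants and any costs (Theorem 4).
- **Feasible budgets.** Up to absolute constants, expected query counts $N_1,\ldots,N_n$ are attainable exactly when every $N_i\ge1$ and $\sum_i(L_i/N_i)^2\le(\varepsilon^2/\Delta)^2$ (Corollary 5).
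- **Learned predictor.** If $f_i$ differs from an unknown quadratic by a $\delta_i$-smooth function, the optimal leading coefficient is of order $\Xi(c,\delta)$ (Theorem 7, Corollary 8).

### 1.1 Related Work

**Recursive estimators and sampling.** SARAH introduced recursive gradient corrections (Nguyen et al., 2017). SPIDER attained the $\sqrt n\,\varepsilon^{-2}$ rate (Fang et al., 2018), and PAGE triggers the refresh by a coin (Li et al., 2021). Horváth and Richtárik (2019) studied nonuniform sampling for nonconvex sums. The analysis of PAGE by Tyurin et al. (2023) gives the importance-sampling bound quoted above, which is the best earlier bound we know for unequal $L_i$. In that method all components share one refresh rate.

We take (1), and the practice of charging its variance to a prediction loss, from Chayti and Jaggi (2026). They treat a single stochastic objective, where skipping corrections lowers the leading term of their STORM budget by at most about $10\%$. They consider neither finite sums nor lower bounds.

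**Lower bounds.** The $\sqrt n\,\varepsilon^{-2}$ lower bounds of Fang et al. (2018), Zhou and Gu (2019), and Li et al. (2021) assume mean-squared smoothness, which does not fix the individual $L_i$. A preprint that we cite from memory obtains this bound for equal individual constants (*Dense weak hiding*, 2026). We do not claim that special case, and our proof does not use it. Applied to the $k$ least smooth components, it gives the coefficient $\max_kk^{3/2}L_{(k)}$ at unit costs, where $L_{(k)}$ is the $k$th largest constant. This can fall short of (2) by a factor $\log^{3/2}n$.

Our construction borrows hidden directions from Woodworth and Srebro (2016) and a gated chain from Carmon et al. (2020). Its new element is a clock coordinate along which each component releases information at its own rate. Recent complexity results for neighboring finite-sum problems cover monotone inclusions (Zhou, 2026), minimax problems (Peng et al., 2026), and convex sums under generalized smoothness (Rudomanov et al., 2026).

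**Separated costs and learned curvature.** Gradient sliding separates the query counts of two convex terms (Lan, 2016). Chayti and Karimireddy (2024) use a cheap auxiliary function in nonconvex optimization. Corollary 5 gives the sharp separation for any number of nonconvex terms. Our predictor is a damped Broyden update (Broyden, 1965), analyzed by the standard potential argument for online least squares (Cesa-Bianchi et al., 1996). Converting a loss bound for learned curvature into a convergence rate follows Jiang et al. (2023) and Chayti and Jaggi (2026).

## 2 Componentwise Transport

Fix positive numbers $L_i$, $c_i$, $\Delta$, and $\varepsilon$, and write

$$\Lambda=\sum_iL_i,\qquad \kappa=\Delta/\varepsilon^2.$$

Vector norms are Euclidean, the dimension $d$ is arbitrary, and $x_0=0$.

**Assumption 1 (Components).** Each $f_i:\mathbb R^d\to\mathbb R$ has an $L_i$-Lipschitz gradient, and $f=\sum_if_i$ satisfies $f(0)-\inf f\le\Delta$.

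**Recurrence.** Choose deterministic rates $q_i\in(0,1]$ and set $m_{0,i}=\nabla f_i(x_0)$. At iteration $t\ge1$, draw one uniform variable $\omega_t\in[0,1]$ and put $R_{t,i}=\mathbf 1\{\omega_t\le q_i\}$. Then

$$m_{t,i}=R_{t,i}\nabla f_i(x_t)+(1-R_{t,i})\big(m_{t-1,i}+\widehat C_{t,i}\big).\tag{3}$$

**Steps.** With $m_t=\sum_im_{t,i}$, set

$$x_{t+1}=x_t+s_{t+1},\qquad s_{t+1}=-\eta\,m_t/\|m_t\|.\tag{4}$$

If $m_t=0$, we step by $\eta$ in a fixed direction. Thus $\|s_t\|=\eta$ always.

**History.** Let $\mathcal F_t$ be generated by the draws through iteration $t$. Then $x_t$ and $C_{t,i}$ are $\mathcal F_{t-1}$-measurable.

**Assumption 2 (Draws and predictions).** The variables $\omega_t,J_{t,1},\ldots,J_{t,n}$ are independent of each other and of $\mathcal F_{t-1}$. Each $B_{t,i}$ is bounded and $\mathcal F_{t-1}$-measurable.

> **Algorithm 1: Componentwise gradient transport**
>
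> **Input:** $T$, $\eta$, rates $q_1,\ldots,q_n$, predictors.
>
> Query every component at $x_0$ to form $m_0$.
>
> **For** $t=1,\ldots,T-1$:
> 1. Compute $x_t$ by (4), and form the predictions $B_{t,i}$.
> 2. Draw $\omega_t$ and $J_{t,1},\ldots,J_{t,n}$.
> 3. Evaluate $C_{t,i}$ where $J_{t,i}=1$, and $\nabla f_i(x_t)$ where $R_{t,i}=1$.
> 4. Apply (1) and (3), and update the predictors.
>
> **Return** $x_U$ for an independent uniform index $U\in\{0,\ldots,T-1\}$.

### 2.1 Oracle Accounting

A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$ at cost $c_i$. Let $Q_i$ count the queries to component $i$. A correction takes two queries and a refresh takes one, so Algorithm 1 has

$$\mathbb EQ_i\le1+3q_iT.\tag{5}$$

Call a randomized algorithm *$\varepsilon$-valid* if, on every instance satisfying Assumption 1, it halts almost surely and its output satisfies $\mathbb E\|\nabla f(\widehat x)\|\le\varepsilon$. It may query arbitrary points. The minimax cost is

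$$\mathsf C(\varepsilon)=\inf_{\varepsilon\text{-valid algorithms}}\ \sup_{\text{instances}}\ \mathbb E\sum_ic_iQ_i.$$

## 3 Rate-Dependent Convergence

Write $e_t=m_t-\nabla f(x_t)$. The average prediction loss of component $i$ is

$$\mathcal L_i=\frac1T\sum_{t=1}^{T-1}\mathbb E\|C_{t,i}-B_{t,i}\|^2.$$

**Lemma 1 (Additive tracking error).** Under Assumptions 1 and 2,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|e_t\|^2\le\sum_i(q_i^{-1}-1)^2\mathcal L_i.$$

*Proof.* The errors $e_{t,i}=m_{t,i}-\nabla f_i(x_t)$ start at zero and satisfy

$$e_{t,i}=(1-R_{t,i})\big[e_{t-1,i}+(J_{t,i}/q_i-1)(C_{t,i}-B_{t,i})\big].$$

Given $\mathcal F_{t-1}$ and $\omega_t$, the factors $J_{t,i}/q_i-1$ are independent and centered, with variances $q_i^{-1}-1$. For $i\ne j$ this gives

$$\mathbb E\langle e_{t,i},e_{t,j}\rangle=(1-\max\{q_i,q_j\})\,\mathbb E\langle e_{t-1,i},e_{t-1,j}\rangle,$$

which is zero by induction. Hence $\mathbb E\|e_t\|^2=\sum_i\mathbb E\|e_{t,i}\|^2$. Also,

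$$\mathbb E\|e_{t,i}\|^2=(1-q_i)\big[\mathbb E\|e_{t-1,i}\|^2+(q_i^{-1}-1)\mathbb E\|C_{t,i}-B_{t,i}\|^2\big].$$

The average $X_i=T^{-1}\sum_{t<T}\mathbb E\|e_{t,i}\|^2$ therefore obeys $X_i\le(1-q_i)[X_i+(q_i^{-1}-1)\mathcal L_i]$. Rearranging and summing over $i$ proves the claim. ∎

**Theorem 2 (Convergence with separate rates).** Under Assumptions 1 and 2, Algorithm 1 satisfies

$$\mathbb E\|\nabla f(x_U)\|\le\frac{\Delta}{\eta T}+\frac{\Lambda\eta}2+2\Big(\sum_i(q_i^{-1}-1)^2\mathcal L_i\Big)^{1/2}.\tag{6}$$

Appendix A derives this from Lemma 1 and the descent inequality for normalized steps.

An iteration without a query has no oracle cost, so the second term of (6) can be made small for free. Given target counts $N_i>0$, we choose

$$T=\big\lceil\max\{4\Lambda\kappa,\ \max_iN_i\}\big\rceil,\qquad \eta=\frac{2\Delta}{\varepsilon T},\qquad q_i=\frac{N_i}T.\tag{7}$$

**Corollary 3 (Sufficient budgets).** Suppose

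$$\Big(\sum_i(L_i/N_i)^2\Big)^{1/2}\le\frac1{16\kappa}.\tag{8}$$

Then Algorithm 1 with $B_{t,i}=0$ and parameters (7) is $\varepsilon$-valid, and $\mathbb EQ_i\le1+3N_i$. The choice

$$N_i=16\kappa\,\Xi(c,L)^{1/3}L_i^{2/3}c_i^{-1/3}\tag{9}$$

satisfies (8) and has expected cost at most $\sum_ic_i+48\kappa\,\Xi(c,L)$.

**Storage.** Components with equal rates refresh together, so with $B_{t,i}=0$ only the sum of their estimates is stored. At unit costs, raise each $N_i$ to at least $\max_jN_j/n$ and round it up to a power of two. This multiplies $\sum_iN_i$ by at most four and leaves $O(\log n)$ stored vectors.

## 4 Oracle Complexity

Assumption 1 implies $\|\nabla f(0)\|^2\le2\Lambda\Delta$, so no query is needed when $\Lambda\kappa\le1/2$. Once $\Lambda\kappa$ exceeds a larger constant, Corollary 3 is optimal.

**Theorem 4 (Lower bound).** There is an absolute constant $C_*$ such that, if $\Lambda\kappa\ge C_*$, every $\varepsilon$-valid algorithm admits

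1. an instance on which $\mathbb EQ_i\ge1/2$ for all $i$, and
2. an instance on which $\mathbb E\sum_ic_iQ_i\ge\kappa\,\Xi(c,L)/(160C_*)$.

The instances are infinitely differentiable, and the bounds persist if a query returns all derivatives of $f_i$. In particular,

$$\mathsf C(\varepsilon)=\Theta\Big(\sum_ic_i+\Xi(c,L)\,\Delta\varepsilon^{-2}\Big).$$

**Proof outline.** The instance has $K\asymp\Lambda\kappa$ stages, placed at the integers of a clock coordinate $\tau$. Choose amplitudes $a_i$ with $\sum_ia_i^2=1$. Component $i$ divides the clock into windows of length $b_i\approx a_i\Lambda/L_i$. In each window, its gradient contains a new hidden vector of length $a_i$, which we call a message. This window length keeps the component $L_i$-smooth.

A term shared by all components releases a hidden key for each stage. It does so only at points that contain a neighboring key and at least half of the current messages, weighted by $a_i^2$. If many current messages are missing from a point, they produce a large gradient there. Otherwise the clock or a key has a large partial derivative, unless the point contains the last key.

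An algorithm must therefore collect half of the message weight at every stage. One query to component $i$ supplies weight $O(a_i^2b_i)$, summed over stages. Taking $a_i^3\propto c_iL_i$ makes this weight proportional to the cost of the query. Appendix B contains the construction and Appendix C the counting argument.

**Corollary 5 (Necessary budgets).** Let $\Lambda\kappa\ge C_*$. If an $\varepsilon$-valid algorithm has $\mathbb EQ_i\le N_i$ on every instance and for every $i$, then every $N_i\ge1/2$ and

$$\Big(\sum_i(L_i/N_i)^2\Big)^{1/2}\le\frac{160C_*}{\kappa}.$$

Thus (8) describes all feasible budgets up to absolute constants.

**Proposition 6 (Comparison with importance sampling).** At unit costs, $\Lambda\le\Xi(\mathbf 1,L)\le\sqrt n\,\Lambda$. The second inequality is an equality only when all $L_i$ are equal. For $L_i=i^{-\alpha}$, the coefficients have the orders in Table 1.

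*Table 1: Coefficient of $\Delta\varepsilon^{-2}$ for $L_i=i^{-\alpha}$, with $\alpha$ fixed and $n\to\infty$.*

| Decay | Importance sampling, $\sqrt n\,\Lambda$ | Optimal, $\Xi(\mathbf 1,L)$ |
|---|---|---|
| $0\le\alpha<1$ | $n^{3/2-\alpha}$ | $n^{3/2-\alpha}$ |
| $\alpha=1$ | $\sqrt n\log n$ | $\sqrt n$ |
| $1<\alpha<3/2$ | $\sqrt n$ | $n^{3/2-\alpha}$ |
| $\alpha=3/2$ | $\sqrt n$ | $\log^{3/2}n$ |
| $\alpha>3/2$ | $\sqrt n$ | $1$ |

**Interpretation.** The squared error of a component is the variance added per step times the number of steps between refreshes. Importance sampling adapts the first factor to $L_i$ and leaves the second common to all components. A nearly linear component is then refreshed as often as a highly curved one. Adapting both factors changes the best query rate from $L_i$ to $L_i^{2/3}$.

## 5 Learning Quadratic Predictors

The last term of (6) depends on a component only through its prediction loss. We now remove from this loss any curvature that is constant in $x$, without knowing that curvature beforehand.

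### 5.1 An Online Matrix Predictor

Suppose there are unknown matrices $G_i$ and known positive numbers $\delta_i,\Phi_i$ such that

$$\|\nabla f_i(x)-\nabla f_i(y)-G_i(x-y)\|\le\delta_i\|x-y\|,\qquad \|G_i\|_F\le\Phi_i.\tag{10}$$

Then $f_i$ is $L_i$-smooth with $L_i=\delta_i+\Phi_i$. Starting from $A_{1,i}=0$, set

$$B_{t,i}=A_{t,i}s_t,\qquad A_{t+1,i}=A_{t,i}+\frac{J_{t,i}}{2\eta^2}(C_{t,i}-B_{t,i})s_t^\top.\tag{11}$$

Training uses only corrections that Algorithm 1 evaluates anyway.

**Theorem 7 (Prediction loss).** Under (10), the predictor (11) satisfies

$$\mathcal L_i\le2\eta^2\Big(\delta_i^2+\frac{\Phi_i^2}{q_iT}\Big).$$

### 5.2 Cost with Learning

**Corollary 8 (Learned-predictor cost).** Assume (10) and $f(0)-\inf f\le\Delta$. With suitable rates, Algorithm 1 with predictor (11) attains $\mathbb E\|\nabla f(x_U)\|\le\varepsilon$ at expected cost at most

$$\sum_ic_i+96\,\kappa\,\Xi(c,\delta)+31\,\kappa^{2/3}\Big(\sum_ic_i^{3/4}\Phi_i^{1/2}\Big)^{4/3}.$$

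The last term is the cost of learning and has order $\varepsilon^{-4/3}$. Condition (10) includes all $\delta_i$-smooth components, by taking $G_i=0$. Theorem 4 therefore shows that the coefficient of $\varepsilon^{-2}$ is optimal up to an absolute constant. Appendix D proves both statements of this section.

## 6 Conclusion

The cost of finding a stationary point of a nonconvex sum is governed by the $\ell_{2/3}$ quasi-norm of the products $c_iL_i$. Randomized transport attains this cost when each component is corrected and refreshed at its own rate. In the worst case, neither adaptive sampling nor higher derivatives can save more than a constant factor.

## References

- C. G. Broyden (1965). A class of methods for solving nonlinear simultaneous equations. *Mathematics of Computation*.
- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
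- N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*.
- E. M. Chayti and M. Jaggi (2026). Randomized momentum transport with cheap predictors. arXiv preprint, October 2026.
- E. M. Chayti and S. P. Karimireddy (2024). Optimization with access to auxiliary information. *TMLR*.
- *Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness* (2026). Preprint; cited from memory, details unverified.
- C. Fang, C. J. Li, Z. Lin, and T. Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- S. Horváth and P. Richtárik (2019). Nonconvex variance reduced optimization with arbitrary sampling. *ICML*.
- R. Jiang, Q. Jin, and A. Mokhtari (2023). Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. *COLT*.
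- G. Lan (2016). Gradient sliding for composite optimization. *Mathematical Programming*.
- Z. Li, H. Bao, X. Zhang, and P. Richtárik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.
- L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Y. Peng, Z. Tang, and W. Jia (2026). On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806.
- M. Rudomanov, I. Fomin, A. V. Gasnikov, and F. S. Stonyakin (2026). Descending Everest, Part II: Oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171.
- A. Tyurin, L. Sun, K. Burlachenko, and P. Richtárik (2023). Sharper rates and flexible framework for nonconvex SGD with client and data sampling. *TMLR*.
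- B. Woodworth and N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- D. Zhou and Q. Gu (2019). Lower bounds for smooth nonconvex finite-sum optimization. *ICML*.
- Q. Zhou (2026). Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.

# Supplementary Material

## A Descent and Sufficient Budgets

### A.1 Proof of Theorem 2

Define $x_T$ by (4) for the analysis. Since $\langle m_t,s_{t+1}\rangle=-\eta\|m_t\|$, also when $m_t=0$,

$$\langle\nabla f(x_t),s_{t+1}\rangle\le-\eta\|m_t\|+\eta\|e_t\|\le-\eta\|\nabla f(x_t)\|+2\eta\|e_t\|.$$

The sum $f$ is $\Lambda$-smooth, so

$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|e_t\|+\Lambda\eta^2/2.$$

Sum over $0\le t<T$, take expectations, and divide by $\eta T$. Cauchy–Schwarz and Lemma 1 bound the average of $\mathbb E\|e_t\|$ and give (6). ∎

### A.2 Proof of Corollary 3

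Under (7), the first term of (6) equals $\varepsilon/2$ and the second is at most $\varepsilon/4$. Since $\eta/q_i=2\kappa\varepsilon/N_i$,

$$\mathbb E\|\nabla f(x_U)\|\le\frac{3\varepsilon}4+4\kappa\varepsilon\Big(\sum_i\frac{\mathcal L_i}{\eta^2N_i^2}\Big)^{1/2}.\tag{12}$$

The zero predictor has $\mathcal L_i\le\eta^2L_i^2$, so (8) bounds the right side by $\varepsilon$. The query count is (5). Writing $\Xi=\Xi(c,L)$, the choice (9) gives

$$\sum_i\frac{L_i^2}{N_i^2}=\frac{\sum_i(c_iL_i)^{2/3}}{(16\kappa)^2\,\Xi^{2/3}}=\frac1{(16\kappa)^2},\qquad \sum_ic_iN_i=16\kappa\,\Xi.\qquad∎$$

### A.3 Proof of Proposition 6

Subadditivity of $r\mapsto r^{2/3}$ gives $\Lambda\le\Xi(\mathbf 1,L)$. Its strict concavity gives $\sum_iL_i^{2/3}\le n^{1/3}\Lambda^{2/3}$, with equality only for equal constants. For $\beta\ge0$, the sum $\sum_{i\le n}i^{-\beta}$ has order $n^{1-\beta}$, $\log n$, or $1$ according as $\beta<1$, $\beta=1$, or $\beta>1$. Taking $\beta=\alpha$ and $\beta=2\alpha/3$ gives Table 1. ∎

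## B The Hard Instance

### B.1 Construction

Fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $\theta'\le2$. For scalars $r$ and vectors $z$, define

$$w(r)=\theta(2-|r|),\qquad p(r)=\theta(r+1)-\theta(r),\qquad \phi(r)=\int_0^rw(\rho/2)\,d\rho,$$

$$g(z)=\theta(2-4\|z\|),\qquad h(z)=\sqrt{1+\|z\|^2}.$$

These functions are smooth, and their first two derivatives are bounded independently of the dimension. We use the following properties.

- The window $w$ equals one on $[-1,1]$ and vanishes outside $(-2,2)$, with $|w'|\le2$. For each $r$, at most four integers $j$ have $|r-j|<2$, and at most two have $w'(r-j)\ne0$.
- The function $p$ is nonnegative, vanishes outside $(-1,1)$, has integral one, and satisfies $\sum_{k\in\mathbb Z}p(r-k)=1$.
- We have $0\le\phi'\le1$, $\phi'=1$ on $[-2,2]$, and $|\phi(r)|\le\min\{|r|,4\}$.
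- The gate $g$ equals one for $\|z\|\le1/4$ and zero for $\|z\|\ge1/2$. Its gradient is a nonpositive multiple of $z$.

Take integers $K,D,b_1,\ldots,b_n\ge1$ and amplitudes $a_i>0$ with $\sum_ia_i^2=1$. Write $j_i(k)=\lceil k/b_i\rceil$. The variables are

- a clock $\tau\in\mathbb R$,
- blocks $z_k\in\mathbb R^D$ for $1\le k\le K$, and
- blocks $y_{ij}\in\mathbb R^D$ for $1\le i\le n$ and $1\le j\le j_i(K)$.

Each block has a secret unit vector in $\mathbb R^D$. The secret of $z_k$ is the *key* $v_k$, and that of $y_{ij}$ is the *message* $u_{ij}$. Define the gates

$$g_k=g(z_k-v_k),\qquad \hat g_k=g\big(2(z_k-v_k)\big),\qquad \gamma_{ij}=g(y_{ij}/a_i-u_{ij}).$$

Set $g_k=\hat g_k=1$ for $k\le0$ and $g_k=\hat g_k=0$ for $k>K$. For every $k$, $\hat g_k>0$ implies $g_k=1$. For $1\le k\le K$, put

$$\Gamma_k=\sum_ia_i^2\gamma_{i,j_i(k)},\qquad \psi_k=h(z_k-v_k)-h(z_k)-1,$$

$$W_k=w(\tau-k)\,\big[1-(1-g_{k-1})(1-g_k)(1-g_{k+1})\big]\,\theta(4\Gamma_k-2).$$

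Since $h$ is $1$-Lipschitz, $\psi_k\in[-2,0]$. The shared term is

$$H=16\int_0^\tau\Big[1-2\sum_{k\in\mathbb Z}p(r-k)\hat g_k\Big]dr+\sum_{k=1}^K\big[h(z_k)-1+W_k\psi_k\big]+\frac12\sum_{i,j}\|y_{ij}\|^2,\tag{13}$$

and the message term of component $i$ is

$$M_i=-a_ib_i\sum_jw(\tau/b_i-j)\,\phi\big(\langle u_{ij},y_{ij}\rangle/b_i\big).\tag{14}$$

Let $F=H+\sum_iM_i$.

### B.2 Smoothness and Initial Gap

**Lemma 9 (Regularity).** There is an absolute constant $C_0\ge1$ such that $H$ is $C_0$-smooth and $M_i$ is $(C_0a_i/b_i)$-smooth. Moreover, $F(0)-\inf F\le42K$.

*Proof.* Here "bounded" means bounded by an absolute constant, using the operator norm for Hessians.

Let $P(r)=\int_{-\infty}^rp\in[0,1]$. Since $\sum_{k\le0}p(r-k)=1-\theta(r)$, the first term of (13) equals

$$16\int_0^\tau(2\theta(r)-1)\,dr-32\sum_{k=1}^KP(\tau-k)\hat g_k.\tag{15}$$

Its Hessian in $z$ is block diagonal with bounded blocks. The entries involving $\tau$ come from the integral and from at most two summands. Thus (15) has a bounded Hessian. The terms $\sum_kh(z_k)$ and $\frac12\sum\|y_{ij}\|^2$ also have bounded block-diagonal Hessians.

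The gradient of $\Gamma_k$ has blocks $a_i\nabla g$, so it is bounded because $\sum_ia_i^2=1$. Its Hessian is block diagonal with blocks $\nabla^2g$. By the product and chain rules, each $W_k\psi_k$ has a bounded Hessian. This Hessian vanishes unless $|\tau-k|<2$, which holds for at most four $k$. This proves the claim for $H$.

For the message term, $M_i(x)=-a_ib_i\Psi_i(x/b_i)$ with $\Psi_i=\sum_jw(\tau-j)\phi(\langle u_{ij},y_{ij}\rangle)$. Each summand of $\Psi_i$ has a bounded Hessian, and at most four of these are nonzero at any point. Hence $\|\nabla^2M_i\|\le C_0a_i/b_i$.

Finally, $F(0)\le0$. The integrand in (13) equals $-1$ for $r\le0$, equals $1$ for $r\ge K+1$, and is always at least $-1$. The first term is therefore at least $-16(K+1)$. The second term is at least $-8$. For each message block, with $w=w(\tau/b_i-j)$,

$$\tfrac12\|y_{ij}\|^2-a_ib_iw\,\phi\big(\langle u_{ij},y_{ij}\rangle/b_i\big)\ge\tfrac12\|y_{ij}\|^2-a_iw\|y_{ij}\|\ge-\tfrac12a_i^2w^2.$$

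These bounds sum to at least $-2$. Thus $\inf F\ge-16K-26\ge-42K$. ∎

### B.3 Stationary Points

**Lemma 10 (Stationarity requires the last key).** If $\|\nabla F(x)\|\le1/10$, then $\|z_K-v_K\|<1/4$.

*Proof.* Regard the gates as separate arguments of $F$. Each $W_k$ is nondecreasing in them and $\psi_k\le0$. Together with (15), this shows that $F$ is nonincreasing in every gate. Differentiating through a gate therefore contributes a nonnegative multiple of $z_k-v_k$, or of $y_{ij}-a_iu_{ij}$.

*Step 1: messages.* We have

$$\nabla_{y_{ij}}F=y_{ij}-a_i\,w(\tau/b_i-j)\,\phi'\big(\langle u_{ij},y_{ij}\rangle/b_i\big)u_{ij}+\lambda_{ij}(y_{ij}-a_iu_{ij}),$$

where $\lambda_{ij}\ge0$, and $\lambda_{ij}=0$ unless $\|y_{ij}-a_iu_{ij}\|<a_i/2$. Considering the cases $\lambda_{ij}>0$ and $\lambda_{ij}=0$ gives

$$\|y_{ij}\|\le\tfrac32a_i+\|\nabla_{y_{ij}}F\|.\tag{16}$$

Let $1\le k\le K$ with $|\tau-k|\le1$, and let $j=j_i(k)$. Then $(j-1)b_i+1\le k\le jb_i$, so $|\tau/b_i-j|\le1$ and the window equals one. Suppose $\gamma_{ij}<1$, which implies $\|y_{ij}-a_iu_{ij}\|>a_i/4$.

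- If $|\langle u_{ij},y_{ij}\rangle|\le2b_i$, the block gradient is $(1+\lambda_{ij})(y_{ij}-a_iu_{ij})$.
- Otherwise $\|y_{ij}\|>2b_i\ge2a_i$. Then $\lambda_{ij}=0$, and the block gradient has norm at least $a_i$.

In both cases $\|\nabla_{y_{ij}}F\|\ge a_i/4$. Hence $1-\Gamma_k\le16\|\nabla F\|^2<1/4$, and

$$\theta(4\Gamma_k-2)=1\quad\text{whenever }1\le k\le K\text{ and }|\tau-k|\le1.\tag{17}$$

*Step 2: keys.* If $W_k=1$, the derivatives of $h(z_k)$ cancel, leaving

$$\nabla_{z_k}F=\frac{z_k-v_k}{h(z_k-v_k)}+\lambda_k(z_k-v_k),\qquad\lambda_k\ge0.$$

The gradient bound then forces $\|z_k-v_k\|\le1/\sqrt{99}<1/8$. Thus

$$W_k=1\ \Longrightarrow\ \hat g_k=1.\tag{18}$$

*Step 3: clock.* The terms $W_k\psi_k$ contribute at most $2\cdot2\cdot2=8$ to $|\partial_\tau F|$. By (16), $b_i\ge1$, and Cauchy–Schwarz, the message terms contribute at most

$$\sum_i\ \sum_{j:\,w'(\tau/b_i-j)\ne0}2a_i\|y_{ij}\|\le6+2\sqrt2\,\|\nabla F\|\le7.$$

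Now let $k=\lfloor\tau\rfloor$. The first term of (13) contributes

$$16\big[1-2p(\tau-k)\hat g_k-2p(\tau-k-1)\hat g_{k+1}\big],$$

and the two values of $p$ sum to one. If $(\hat g_k,\hat g_{k+1})$ were $(0,0)$ or $(1,1)$, we would have $|\partial_\tau F|\ge16-15=1$. Both cases are therefore excluded.

It follows that $0\le k\le K$ and that one of $g_k,g_{k+1}$ equals one. By (17), $W_{k'}=1$ for each $k'\in\{k,k+1\}$ with $1\le k'\le K$. By (18), $\hat g_{k'}=1$ for these indices, and $\hat g_0=1$ by definition. If $k<K$, this gives the excluded pair $(1,1)$. Hence $k=K$ and $\hat g_K=1$, which proves the claim. ∎

## C Proof of the Lower Bound

Put $C_*=134400\,C_0$ and fix an $\varepsilon$-valid algorithm. Call its output *successful* if $\|\nabla f(\widehat x)\|\le4\varepsilon$. By Markov's inequality, success has probability at least $3/4$ on every instance.

### C.1 Proof of Theorem 4, Part 1

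In dimension one, take the base instance $f_i(x)=L_ix^2/2$. Fix $i$, and form two further instances by adding $5\varepsilon x$ or $-5\varepsilon x$ to $f_i$. Each has initial gap $25\varepsilon^2/(2\Lambda)\le\Delta$, and their sets of successful outputs are disjoint.

Run the algorithm on all three instances with the same random seed. If the base run never queries $i$, the three runs coincide, and the algorithm fails on at least one modified instance. This event has probability at most $1/4+1/4$. Hence $\mathbb EQ_i\ge1/2$ on the base instance, for every $i$. ∎

### C.2 Proof of Theorem 4, Part 2

**Scaling.** With $\Xi=\Xi(c,L)$, set

$$\pi_i=\frac{L_i}\Lambda,\qquad a_i=\Big(\frac{c_iL_i}\Xi\Big)^{1/3},\qquad b_i=\Big\lceil\frac{a_i}{\pi_i}\Big\rceil,\qquad K=\Big\lfloor\frac{\Lambda\kappa}{C_*}\Big\rfloor,\qquad \rho=\frac{80C_0\varepsilon}\Lambda.$$

Then $\sum_ia_i^2=1$ and $K\ge1$. Define

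$$F_i=\pi_iH+M_i,\qquad f_i(x)=40\varepsilon\rho\,F_i(x/\rho).$$

By Lemma 9, $F_i$ is $2C_0\pi_i$-smooth, so $f_i$ is $L_i$-smooth. The initial gap of $f$ is at most $40\varepsilon\rho\cdot42K=C_*\varepsilon^2K/\Lambda\le\Delta$. Assumption 1 thus holds for every choice of secrets.

From now on we describe points in the coordinates of $F$. Success means $\|\nabla F(\widehat x)\|\le1/10$. Let

$$\mathcal B=\frac{K\,\Xi}{40\Lambda},\qquad N=\Big\lceil\frac{\mathcal B}{\min_ic_i}\Big\rceil,\qquad D=4(N+1)(n+1)K.$$

Draw all secrets independently and uniformly from the standard basis of $\mathbb R^D$. There are at most $(n+1)K$ of them. Abort the algorithm before any query that would bring its cost to $\mathcal B$ or more, so that it makes at most $N$ queries. We show that it finishes successfully without being aborted with probability at most $1/4$.

**A simulated oracle.** The simulation keeps a set of disclosed secrets, initially empty. Call stage $k$ *covered* if

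$$\sum_ia_i^2\,\mathbf 1\{u_{i,j_i(k)}\text{ is disclosed}\}\ge\tfrac12.$$

On a query $(i,x)$ with clock value $\tau$, the simulation does the following.

1. It discloses every $u_{ij}$ with $|\tau/b_i-j|\le2$. There are at most five.
2. It finds the largest $\ell\in\{0,\ldots,K\}$ such that stages $1,\ldots,\ell$ are covered, and discloses $v_1,\ldots,v_\ell$.
3. It answers according to $F_i$ with the gates of all undisclosed secrets replaced by zero.

This answer depends only on disclosed secrets. Indeed, after the replacement, $W_k$ vanishes identically for all $k>\ell$. For $k=\ell+1$ this holds because $\Gamma_k<1/2$. For $k\ge\ell+2$ it holds because $g_{k-1}=g_k=g_{k+1}=0$. Thus no undisclosed secret remains in $H$. Near $x$, the term $M_i$ involves only the messages disclosed in step 1.

The queries, the output, and the indices of the disclosed secrets are therefore functions of the seed and of previously disclosed values. By induction, the undisclosed secrets remain independent and uniform given this history.

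**Agreement with the true oracle.** Call a query point or the output *lucky* if $\|z_k-v_k\|\le1/2$ or $\|y_{ij}/a_i-u_{ij}\|\le1/2$ for a secret that is undisclosed when the point is chosen. A ball of radius $1/2$ contains at most one standard basis vector. The simulated run therefore contains a lucky point with probability at most

$$(N+1)(n+1)K/D=1/4.$$

Near a query that is not lucky, all replaced gates are already zero. The simulated and true functions then agree on a neighborhood, and so do all their derivatives. If no point is lucky, the simulated and true runs coincide.

**Counting.** Suppose no point is lucky and the run finishes successfully without being aborted. By Lemma 10, $v_K$ has been disclosed, so every stage is covered.

Let $I=\{i:a_i\ge\pi_i/2\}$. The other components have total weight

$$\sum_{i\notin I}a_i^2\le\tfrac14\sum_i\pi_i^2\le\tfrac14.$$

At each stage, the disclosed messages of components in $I$ therefore have weight at least $1/4$. A query to component $i$ discloses at most five messages, and each serves at most $b_i$ stages. For $i\in I$ we have $b_i\le2a_i/\pi_i$, since $\lceil r\rceil\le2r$ for $r\ge1/2$. Summing over the stages gives

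$$\frac K4\le\sum_{i\in I}5a_i^2b_iQ_i\le10\Lambda\sum_i\frac{a_i^3}{L_i}Q_i=\frac{10\Lambda}\Xi\sum_ic_iQ_i.$$

The cost is then at least $\mathcal B$, which contradicts the run not being aborted.

Hence, over the secrets and the seed, the original algorithm succeeds at cost below $\mathcal B$ with probability at most $1/4$. Since it succeeds with probability at least $3/4$, its cost is at least $\mathcal B$ with probability at least $1/2$. For some fixed choice of secrets, its expected cost is therefore at least

$$\frac{\mathcal B}2=\frac{K\,\Xi}{80\Lambda}\ge\frac{\kappa\,\Xi}{160C_*},$$

where we used $K\ge\Lambda\kappa/(2C_*)$. Parts 1 and 2 and Corollary 3 together give the formula for $\mathsf C(\varepsilon)$. ∎

### C.3 Proof of Corollary 5

Part 1 of Theorem 4 gives $N_i\ge1/2$. Validity does not depend on the costs, so we may apply Part 2 with $c_i=L_i^2/N_i^3$. Writing $S=\sum_i(L_i/N_i)^2$, we have $\sum_ic_iN_i=S$ and $\Xi(c,L)=S^{3/2}$. Therefore $S\ge\kappa S^{3/2}/(160C_*)$, which is the claim. ∎

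## D Proof of the Learned-Predictor Guarantee

### D.1 Proof of Theorem 7

Fix a component and drop its index. Put

$$\bar s_t=s_t/\eta,\qquad r_t=(C_t-B_t)/\eta,\qquad \nu_t=(C_t-Gs_t)/\eta.$$

Then $\|\bar s_t\|=1$, $\|\nu_t\|\le\delta$, and $(A_t-G)\bar s_t=\nu_t-r_t$. When $J_t=1$, we have $A_{t+1}=A_t+\frac12r_t\bar s_t^\top$, so

$$\|A_{t+1}-G\|_F^2-\|A_t-G\|_F^2=\langle r_t,\nu_t\rangle-\tfrac34\|r_t\|^2\le\delta^2-\tfrac12\|r_t\|^2.$$

When $J_t=0$, the left side is zero. The coin $J_t$ is independent of $r_t$. Taking expectations and telescoping gives

$$\frac q2\sum_{t=1}^{T-1}\mathbb E\|r_t\|^2\le\Phi^2+qT\delta^2.$$

Multiplying by $2\eta^2/(qT)$ proves the theorem. ∎

### D.2 Proof of Corollary 8

Let $Y=\sum_ic_i^{3/4}\Phi_i^{1/2}$. Use (7) with $\Lambda=\sum_i(\delta_i+\Phi_i)$ and $N_i=N_i'+N_i''$, where

$$N_i'=32\kappa\,\Xi(c,\delta)^{1/3}\delta_i^{2/3}c_i^{-1/3},\qquad N_i''=(32\kappa)^{2/3}Y^{1/3}\Phi_i^{1/2}c_i^{-1/4}.$$

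Both $\sum_i\delta_i^2/(N_i')^2$ and $\sum_i\Phi_i^2/(N_i'')^3$ equal $(32\kappa)^{-2}$. Since $q_iT=N_i$, Theorem 7 gives

$$\sum_i\frac{\mathcal L_i}{\eta^2N_i^2}\le2\sum_i\Big(\frac{\delta_i^2}{N_i^2}+\frac{\Phi_i^2}{N_i^3}\Big)\le\frac1{(16\kappa)^2}.$$

By (12), the expected gradient norm is at most $\varepsilon$. By (5), the expected cost is at most

$$\sum_ic_i+96\kappa\,\Xi(c,\delta)+3(32\kappa)^{2/3}Y^{4/3},$$

and $3\cdot32^{2/3}<31$. ∎

## E Additional Scope

The algorithms take the smoothness bounds, the costs, and $\Delta$ as inputs. The lower bound concerns worst-case oracle cost in unrestricted dimension, and its constant is not optimized. The predictor (11) stores one $d\times d$ matrix per component, and its arithmetic is not counted in Corollary 8. We do not claim that the $\varepsilon^{-4/3}$ term in that corollary is optimal, and we do not determine the minimax cost of deterministic algorithms.
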